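# One Kernel but Not Both: The Limits of the Equivalence between Implicit and Explicit Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow explicit network can reproduce the conjugate kernel (CK) of an implicit network, and a different one can reproduce its neural tangent kernel (NTK). The law of a trained network, however, depends on the two kernels together. We ask whether one explicit network can reproduce both. For every non-affine implicit network, we prove that no feedforward network does so exactly, whatever its depth, activations and layerwise learning rates, whereas two hidden layers with one skip connection do. We then determine what survives in high dimensions for ReLU implicit networks under the standard parametrization. With $n\asymp d$ samples, both kernels can be matched if and only if the weight variance $\sigma_a^2$ is at least an explicit constant near $0.865$. With $n\asymp d^2$ samples, the least depth grows as $(3\pi(1-\sigma_a^2))^{-2/3}$.

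## 1 Introduction

Implicit neural networks (NNs), such as deep equilibrium models [1], compute their features as the fixed point of a single layer. At infinite width they are described by a CK and an NTK [5, 7]. Under gradient flow on the squared loss, the output is a Gaussian process whose mean depends on the NTK and whose covariance depends on both kernels [8]. Conversely, the initial law gives the CK, and the initial velocity of the mean gives the NTK. Two wide networks therefore train identically exactly when both kernels agree.

Existing equivalences treat one kernel at a time. Ling, Liao and Qiu [10] match the CK *or* the NTK of a ReLU implicit NN in high dimensions, using a single layer with a quadratic activation. Ling et al. [11] extend this approach to Gaussian mixtures and centred activations. One layer with a designed activation can realize any dot-product kernel as its CK [3] or as its NTK [13], and deep and shallow ReLU kernels share their eigenvalue decay [2]. These results suggest that, with a few more layers to design, the two kernels could be matched together.

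In this paper, we show that this is false and locate the failure. We prove an inequality between the CK and the NTK that holds for feedforward networks of every depth. Combined with an analytic continuation argument, it separates feedforward networks from *all* non-affine implicit NNs. For ReLU, we then obtain a sharp threshold in the proportional regime of [10], and the exact least depth in the quadratic regime when $\sigma_a^2$ is close to one.

## 2 Preliminaries

For a power series $\psi$, we write $\psi_j$ for the coefficient of $t^j$, and $\psi\ll\varphi$ if $\psi_j\le\varphi_j$ for all $j$. The *dual* of an activation $\sigma$ is $\hat\sigma(t)=\mathbb E[\sigma(u)\sigma(v)]$, where $u,v$ are standard Gaussians with correlation $t$. Duals are exactly the summable series $\gg0$. Polynomial duals come from polynomial activations, and the dual of $\sigma'$ is $\hat\sigma'$ [3].

### 2.1 Implicit and Explicit NNs

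**Implicit NNs.** The features solve $z=p^{-1/2}\phi(\sigma_a\mathbf Az+\sigma_b\mathbf Bx)$, where $p$ is the width. Put $s=\sigma_a^2\in(0,1)$, $\delta=\sigma_b^2=1-s$ and $f=\hat\phi$. We use the infinite-width kernels of [5, 10]. For unit inputs, they are $\mathbf G^*_{ij}=g(x_i^\top x_j)$ and $\mathbf K^*_{ij}=k(x_i^\top x_j)$, where

$$g=sf(g)+\delta t,\qquad k=\frac{g}{1-sf'(g)}.\tag{1}$$

**Explicit NNs.** A network of depth $L$ has hidden layers $x^{(l)}=p^{-1/2}\sigma_l(\mathbf W_lx^{(l-1)})$, Gaussian weights and a linear readout. Put $F_l=\hat\sigma_l$, $C_0=t$ and $C_l=F_l(C_{l-1})$. Its CK and NTK are ([7]; see [12, §24.4] for this form)

$$\Sigma=C_L,\qquad \Theta=\sum_{l=0}^L(\eta_lC_l+\zeta_l)\,Q_l,\qquad Q_l=\prod_{i>l}F_i'(C_{i-1})=\frac{\Sigma'}{C_l'}.\tag{2}$$

Here $\eta_l\ge0$ is the learning rate of the weights that read layer $l$, and $\zeta_l\geq0$ is that of the accompanying bias. Gaussian initial biases amount to extra affine layers. We call the network **tuned** if the rates are arbitrary, and **standard** if all $\eta_l=1$ and $\zeta_l=0$, as in [10, 11].

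**Assumption 1.** (i) The activation $\phi$ is not affine, $f(1)=1$ and $sf'(1)<1$. (ii) Each $F_l$ is non-constant, with $F_l(1)=1$ and $F_l'(1)<\infty$. (iii) The data $\mathbf X=[x_1,\dots,x_n]$ are independent and uniform on $\mathbb S^{d-1}$.

Normalizing the hidden layers loses no generality, because rescaling $C_l$ does not change $C_l/C_l'$. Assumption 1 is in force throughout.

**Lemma 1.** *The function $g$ is a non-affine power series with $g\gg0$, $g(1)=1$, $g_1>0$ and $g'(1)<\infty$. Moreover,*

$$k=gg'/\delta.\tag{3}$$

*Proof.* The map $\psi\mapsto sf(\psi)+\delta t$ contracts probability generating functions in $\ell^1$, with constant $sf'(1)$. Differentiating (1) gives $g'=\delta/(1-sf'(g))$, hence (3). If $g$ were affine, $f$ would be affine too. ∎

### 2.2 CKs and NTKs in High Dimensions

An explicit NN **matches to order $r$** if $\Sigma_j=g_j$ and $\Theta_j=k_j$ for $0\le j\le r$, and $\Theta(1)=k(1)$.

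Let $\boldsymbol\Sigma,\boldsymbol\Theta$ be its kernel matrices. It is **spectrally equivalent** to the implicit NN if, in probability and in the semidefinite order,

$$(1-o(1))\mathbf G^*\preceq\boldsymbol\Sigma\preceq(1+o(1))\mathbf G^*,\qquad(1-o(1))\mathbf K^*\preceq\boldsymbol\Theta\preceq(1+o(1))\mathbf K^*.$$

The next lemma is a variant of arguments in [4, 6]. By ReLU we mean $\phi=\sqrt2\max(\cdot,0)$.

**Lemma 2.** *Let $n/d^r\to c\in(0,\infty)$ for an integer $r\geq1$.*

*(i) Spectral equivalence implies matching to order $r$.*

*(ii) For ReLU, the converse holds.*

*(iii) For ReLU and $r=1$, $\|\mathbf G^*-\boldsymbol\Sigma\|_2+\|\mathbf K^*-\boldsymbol\Theta\|_2\to0$ in probability if and only if the network matches to order $2$.*

**Remark 1.** If the explicit NN varies with $d$, the proof of (i) shows that $\Sigma_j\to g_j$ and $\Theta_j\to k_j$ for $j\le r$. Our finite-order obstructions are closed conditions on these coefficients. They therefore also exclude spectral equivalence for such sequences of networks.

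For ReLU, write $q=g(0)=\cos\theta$. Then $s=\pi/(\tan\theta+\pi-\theta)$ decreases from $1$ to $0$ as $\theta$ runs over $(0,\pi/2)$. Define the decreasing functions

$$m=(\pi-\theta)\cot\theta,\qquad\tau=\cot^2\theta,\qquad\nu=(1+m)(1+\tau).$$

Using $f'(q)=1-\theta/\pi$ and $f''(q)=1/(\pi\sin\theta)$ in (1) and (3) gives

$$g_1=\delta(1+m)=1-\theta\cot\theta,\quad \frac{2g_0g_2}{g_1^2}=\tau,\quad\frac{k_0}{g_0}=1+m,\quad\frac{k_1}{g_1}=\nu,\quad k(1)=\frac1\delta.\tag{4}$$

## 3 Main Results

We first treat general activations and tuned networks, and then ReLU and standard networks. The longer proofs are in the appendices.

### 3.1 An Obstruction at Every Depth

**Theorem 1 (CK–NTK inequality).** *Every tuned explicit NN satisfies*

$$\mathcal W:=\Theta\,(t\Sigma')'-t\Sigma'\,\Theta'=\sum_{i,j}j(j-i)\,\Theta_i\Sigma_j\,t^{i+j-1}\gg0.$$

*For the implicit NN, the same expression equals $(g-tg')g'^2/\delta$.*

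*Proof.* The series $\mathcal W$ is the Wronskian of $\Theta$ and $t\Sigma'$. It is linear in $\Theta$, and a common factor of its two arguments comes out squared. Since $t\Sigma'=Q_l\,tC_l'$, the $l$-th term of (2) contributes, with $y=C_l$,

$$Q_l^2\Big[\eta_l\big(y(ty')'-ty'^2\big)+\zeta_l(ty')'\Big].$$

This is $\gg0$, because $y(ty')'-ty'^2=\frac12\sum_{i,j}(i-j)^2y_iy_jt^{i+j-1}$. For the implicit NN, use (3) and take out the common factor $g'$. ∎

**Theorem 2 (No exact equivalence).** *For every $\phi$ and $\sigma_a$ allowed by Assumption 1, no tuned explicit NN of any depth has both $\Sigma=g$ and $\Theta=k$.*

One skip connection removes the obstruction.

**Proposition 1.** *Choose activations with $\hat\sigma_1=f\circ g$ and $\hat\sigma_2=g$, and consider*

$$x\mapsto p^{-1/2}a^\top\sigma_2\big(\mathbf W_2x+\sqrt{s/\delta}\,\mathbf W_3h(x)\big),\qquad h(x)=p^{-1/2}\sigma_1(\mathbf W_1x).$$

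*Initialize $\mathbf W_3$ at zero and the other weights as standard Gaussians, and train $\mathbf W_2$ and $\mathbf W_3$. As $p\to\infty$, the CK is $g$ and the NTK is $k$.*

*Proof.* At initialization this is a single layer with dual $g$. By the law of large numbers, the gradients in $\mathbf W_2$ and $\mathbf W_3$ contribute $tg'$ and $(s/\delta)f(g)g'$. By (1), their sum is $gg'/\delta=k$. ∎

For common activations, Theorem 1 detects the failure at a polynomial sample size that does not depend on the depth.

**Corollary 1.** *For tuned explicit NNs of arbitrary depth, the following hold.*

*(i) If $f'(1)\ge1$, as for ReLU and all centred activations, there is a finite order to which no network matches.*

*(ii) If $\phi$ is centred and $j\geq2$ is the least index with $f_j>0$, one layer matches to order $j-1$, and no network matches to order $j$.*

*(iii) For ReLU, one layer always matches to order $1$. If $\sigma_a^2\le1/4$, no network matches to order $2$.*

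**Remark 2.** (i) The experiment in [10] uses $\sigma_a^2=0.2$. By Lemma 2(iii), no fixed feedforward network approximates both of its kernels in operator norm.

(ii) The branching interpretation of compositional kernels [9] explains the centred case. With unit rates, $\Theta_j/\Sigma_j$ is the mean size of a random tree with $j$ leaves. In a layered tree, two leaves cost at most two full paths, so $\Theta_2/\Sigma_2\le2\Theta_1/\Sigma_1$. The implicit tree has no layers, and two leaves cost three independent paths, so $k_2/g_2=3k_1/g_1$.

### 3.2 The Least Depth for ReLU Implicit NNs

Let $L_r$ be the least depth of a *standard* network that matches the ReLU implicit NN to order $r$, with $L_r=\infty$ if there is none. By Lemma 2, this is the least depth for spectral equivalence when $n\asymp d^r$.

Let $\theta_*$ be the root of $\nu=5-2/m$ in $(0.970,0.971)$, and put

$$s_*=\frac{\pi}{\tan\theta_*+\pi-\theta_*}\approx0.865.$$

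**Theorem 3 (Sharp threshold for $n\asymp d$).** *If $\sigma_a^2<s_*$, then $L_1=\infty$. If $\sigma_a^2\ge s_*$, then $L_1=2$.*

**Theorem 4 (Diverging depth for $n\asymp d^r$).** *For every $\sigma_a^2$,*

$$L_2\ge\big\lceil(\pi-\theta)\cot\theta+\cot^2\theta\big\rceil,$$

*with equality when $\sigma_a^2$ is close enough to $1$. In particular,*

$$L_2\sim\big(3\pi(1-\sigma_a^2)\big)^{-2/3}\qquad\text{as }\sigma_a^2\to1.$$

*For each fixed $r\geq2$, $L_r\asymp(1-\sigma_a^2)^{-2/3}$ in the same limit.*

**Remark 3.** (i) By Lemma 2(iii), $L_2$ is also the least depth for operator-norm equivalence when $n\asymp d$. Thus either kernel alone needs one layer [10], while the pair needs unbounded depth.

(ii) All our constructions for Theorems 3 and 4 use polynomial activations.

(iii) These two theorems depend on the standard parametrization, whereas Section 3.1 does not. Most layers in the construction for Theorem 4 are identities. Raising $\eta_0$ instead gives a tuned network of depth at most three, so the order in Corollary 1(i) tends to infinity as $\sigma_a^2\to1$.

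## 4 Conclusion

The CK and the NTK of an implicit NN can each be copied by a shallow network, but no feedforward network copies the pair. At the level of kernels, the missing ingredient is a skip connection, since two untied layers with one skip suffice. For ReLU, we found when the pair can be matched in the proportional regime and how deep the network must be at larger sample sizes. We have not determined the largest attainable order as a function of $\sigma_a$, or the leading constant of $L_r$ for $r\ge3$.

## Appendix A. Proof of Lemma 2

Let $P_i$ be the Gegenbauer polynomials of $\mathbb S^{d-1}$, normalized by $P_i(1)=1$. Let $N_i\asymp d^i$ be the dimension of the spherical harmonics of degree $i$. Functions act entrywise on matrices. We use the following standard facts:

- $\mathbf P_i=P_i(\mathbf X^\top\mathbf X)\succeq0$.
- $\mathbb E[P_iP_j]=\mathbf 1_{i=j}/N_i$ at $t=x_1^\top x_2$.
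- $P_i\to t^i$ coefficientwise as $d\to\infty$.

**(i)** We have $N_i\mathbb E[\psi P_i]\to\psi_i$, uniformly over series with bounded $\sum_j|\psi_j|$. For monomials of degree at most $2i$, this follows from $P_j\to t^j$. For the others, it follows from $N_i\mathbb E|t|^{2i+1}\to0$.

The inner products $x_a^\top x_b$, $a<b$, are pairwise independent. Hence $\sum_{a\ne b}(\psi P_i)(x_a^\top x_b)$ has variance $O(n^2/N_i)$. For $i\le r$, this gives

$$\operatorname{tr}\big(\mathbf P_i\,\psi(\mathbf X^\top\mathbf X)\big)=n\psi(1)+\frac{n^2}{N_i}\big(\psi_i+o_P(1)\big),\qquad n=O(n^2/N_i).$$

Take traces of the semidefinite inequalities against $\mathbf I$, and then against each $\mathbf P_i$. This identifies the values at $1$ and the coefficients up to order $r$.

**(ii)** Since $\max_{a\neq b}|x_a^\top x_b|=O_P(\sqrt{\log d/d})$, the terms of degree above $2r$ contribute a multiple of $\mathbf I$, up to $o_P(1)$ in operator norm. For fixed $i>r$ and $n=O(d^r)$, we have $\mathbb E\|\mathbf P_i-\mathbf I\|_2\to0$ [6, Proposition 3]. Therefore

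$$\psi(\mathbf X^\top\mathbf X)=\sum_{i\le r}(\psi_i+o(1))\mathbf P_i+\Big(\sum_{i>r}\psi_i\Big)\mathbf I+o_P(1).\tag{5}$$

For ReLU, $q>0$ and $f$ is not a polynomial, so $g_j\ge sf^{(j)}(q)g_1^j/j!>0$ for all $j$. By (3), $k_j>0$ as well. Thus $\mathbf G^*$ and $\mathbf K^*$ dominate a positive multiple of $\mathbf I+\sum_{i\le r}\mathbf P_i$ with high probability. Applying (5) to $\Sigma-g$ and $\Theta-k$ proves the claim.

**(iii)** For $r=1$, the identity $t^2=1/d+(1-1/d)P_2$ sharpens the right side of (5) to

$$(\psi_0+\psi_2/d)\mathbf 1\mathbf 1^\top+\psi_1\mathbf X^\top\mathbf X+\Big(\sum_{i>1}\psi_i\Big)\mathbf I+o_P(1).$$

So order $2$ suffices. Conversely, operator-norm convergence implies spectral equivalence, and hence order $1$. The remaining term has norm $|\psi_2|n/d$, which forces order $2$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

### B.1 Proof of Theorem 2

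Suppose that $\Sigma=g$ and $\Theta=k$. Let $R\in[1,\infty]$ be the radius of convergence of $g$. We show that $R$ is finite, and then continue $g$ beyond $R$ by Cauchy's method of majorants.

By Theorem 1, $tg'\le g$ on $[0,R)$, so $g/t$ is non-increasing. Since $g\gg0$ is not affine, this forces $R<\infty$. It also shows that $g$ and $g'$ are bounded on $[0,R)$.

We have $g'=Q_lC_l'$ with both factors $\gg0$, and $g_1>0$. Hence $C_l$ converges on $[0,R)$, where $0<C_l'(0)\le C_l'\le g'/Q_l(0)$. By (2) and (3),

$$\frac g\delta=\sum_lh_l,\qquad h_l=\frac{\eta_lC_l+\zeta_l}{C_l'}.\tag{6}$$

From now on, sums run over the $l$ with $(\eta_l,\zeta_l)\ne(0,0)$.

Fix $t_0\in[R/2,R)$ and expand in $x=t-t_0$. Write $C_l'=C_l'(t_0)(1+u_l(x))$, so that $u_l\gg0$ and $u_l(0)=0$. The numbers $w_l=h_l(t_0)$ are bounded above and away from zero, uniformly in $t_0$. With $U=\sum_lu_l$,

$$h_l-w_l+w_lu_l=\frac{w_lu_l^2+\eta_l\int_0^x(1+u_l)}{1+u_l}\ll\frac{w_lU^2+\eta_lx(1+U)}{1-U}.$$

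Sum over $l$ and use (6). Since $g(t_0+x)-g(t_0)\gg0$, there is a constant $K$, independent of $t_0$, such that

$$U+\big(g(t_0+x)-g(t_0)\big)\ll\Phi(x,U):=K\,\frac{x(1+U)+U^2}{1-U}.\tag{7}$$

As $\partial_U\Phi(0,0)=0$, the equation $U^*=\Phi(x,U^*)$ has an analytic solution with $U^*(0)=0$. It converges at some $x_0>0$ that does not depend on $t_0$.

The coefficient of $x^j$ in $\Phi(x,U)$ is a polynomial in $U_1,\dots,U_{j-1}$ with nonnegative coefficients. Induction in (7) gives $U\ll U^*$, and then $g(t_0+x)-g(t_0)\ll U^*$. By Tonelli's theorem, $\sum_jg_j(t_0+x_0)^j<\infty$. Taking $t_0>R-x_0$ contradicts the definition of $R$. ∎

### B.2 Proof of Corollary 1

The coefficient $\mathcal W_j$ involves only $\Theta_0,\dots,\Theta_j$ and $\Sigma_1,\dots,\Sigma_{j+1}$. The last of these is multiplied by $\Theta_0$.

Below, $T$ denotes a polynomial $\gg0$ with $T(1)=1$. If $T$ is restricted to degrees at least $j$, then $T'(1)$ can take any value in $[j,\infty)$.

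**(i)** Here $g'(1)=\delta/(1-sf'(1))\geq1$. The nonzero, absolutely summable series $(g-tg')g'^2$ therefore has a nonpositive sum. So some coefficient, say the $j$-th, is negative. By Theorem 1, no network matches to order $j+1$.

**(ii)** Now $g=g_1t+g_jt^j+\cdots$ with $g_j>0$, and $k_0=0$. Matching to order $j$ would give $\mathcal W_j=-(j-1)g_jg_1^2/\delta<0$.

For order $j-1$, take $\Sigma=g_1t+(1-g_1)T$, with $T$ in degrees at least $j$, and $\Theta=(g_1/\delta)t\Sigma'$. The required coefficients agree. The condition at $1$ reads $\Sigma'(1)=g'(1)/g_1$. This is attainable, since $g'(1)/g_1\geq g'(1)\geq g_1+j(1-g_1)$.

**(iii)** Take $\Sigma=g_0+g_1t+(1-g_0-g_1)T$, with $T$ in degrees at least $2$, and $\Theta=(1+m)(\Sigma+\tau t\Sigma')$. By (4), this matches to order $1$ provided that

$$\Sigma'(1)=\frac{\theta\tan^2\theta}{\tan\theta-\theta}.$$

This value is attainable. Indeed it is at least $3$, because $\tan\theta-\theta=\int_0^\theta\tan^2x\,dx\le\frac13\theta\tan^2\theta$ by convexity of the tangent.

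Next, suppose that a network matches to order $2$. Then $\Sigma_3\le\mu:=1-g_0-g_1-g_2$. Theorem 1, (3) and (4) give

$$0\le\delta\mathcal W_2=\delta(9k_0\Sigma_3+2k_1g_2-k_2g_1)\le9g_0g_1\mu-(1-2\tau)g_1^2g_2.$$

By (4), this implies $18\mu\ge(1-2\tau)g_1^3$.

If $s\le1/4$, then $\tan\theta\geq3\pi$, so $\cot\theta\le0.107$ and $g_1\geq0.83$. Also $g_2\geq\frac12g_1^2\cot\theta\geq0.344\cot\theta$, and

$$1-g_0-g_1=(\theta-\sin\theta)\cot\theta\le0.571\cot\theta.$$

Hence $18\mu<0.44$, while $(1-2\tau)g_1^3>0.55$. This is a contradiction. ∎

## Appendix C. Proof of Theorem 3

**The threshold.** Put

$$D(\tau,m)=m(\nu-5)+2=(1+\tau)m^2-(4-\tau)m+2.$$

This is positive at $\theta=0.970$ and negative at $\theta=0.971$. At a root $\theta_*$ between them, $0.46<\tau_*<1/2$, $m_*>1.48$ and $3<\nu_*<4$.

The function $D$ increases in $\tau$. The convex quadratic $D(\tau_*,\cdot)$ is negative at $1$ and vanishes at $m_*$. Consequently:

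- If $\theta\le\theta_*$, then $D\geq0$.
- If $\theta>\theta_*$ and $m\geq1$, then $D<0$.
- If $\theta>\theta_*$ and $m<1$, then $\nu<2(1+\tau_*)<3$.

In particular, the root is unique in that interval.

**Necessity.** Consider a standard network that matches to order $1$. Depth one is impossible, since it gives $\Theta_0=\Sigma_0$ while $k_0>g_0$. In general, (2) gives

$$\Theta_1\geq\sum_lC_l'(0)Q_l(0)=(L+1)\Sigma_1,$$

so $L+1\le\nu$. If $\theta>\theta_*$, this leaves only $L=2$, with $\nu\geq3$.

For $L=2$, put $u=F_1(0)$. Then

$$\Theta_0=\Sigma_0+uF_2'(u),\qquad\Theta_1=\Sigma_1\big(3+uF_2''(u)/F_2'(u)\big).\tag{8}$$

Let $J$ have generating function $F_2(ux)/q$. By (4), the equations $\Theta_0=k_0$ and $\Theta_1=k_1$ become

$$\mathbb EJ=m,\qquad\mathbb EJ(J-1)=m(\nu-3).\tag{9}$$

Since $J$ is an integer, $\mathbb E(J-1)(J-2)\geq0$, which says $D\geq0$. Together with $\nu\geq3$, this excludes $\theta>\theta_*$.

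**Sufficiency.** Let $\theta\le\theta_*$. We construct a two-layer network in three steps.

*Step 1: a solution of (9).* Let $Y$ have mean $\nu-3$ and be supported on two adjacent integers. Set $\mathbb P(J=j)=m\,\mathbb P(Y=j-1)/j$ for $j\geq1$, and put the remaining mass at $0$. Then (9) holds, provided that $m\,\mathbb E[1/(1+Y)]\le1$.

If $\nu\le4$, this condition reads $m(5-\nu)/2\le1$, which is $D\geq0$. If $\nu>4$, Kantorovich's inequality gives $\mathbb E[1/(1+Y)]\le25/(24(\nu-2))$. This suffices, since $\nu-2\geq1.46m-0.54\geq25m/24$.

*Step 2: a bound on the generating function.* Put $\rho=g_1/(qm)$. We claim that

$$q\,\mathbb E(1+\rho)^J<1.\tag{10}$$

Since $Y$ is an integer plus a Bernoulli variable, $\mathbb E(1+\rho x)^Y\le e^{\rho x(\nu-3)}$ for $x\geq0$. Thus

$$q\,\mathbb E(1+\rho)^J=q+g_1\int_0^1\mathbb E(1+\rho x)^Y\,dx\le q+(1-q)\,B\,\frac{e^{AZ}-1}{AZ},$$

where

$$A=\frac{g_1}{q\sin^2\theta},\qquad Z=1+\frac{1-3\sin^2\theta}{m},\qquad B=\frac{g_1}{1-q}.$$

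The functions $A$ and $B$ increase in $\theta$, because $(1-\theta\cot\theta)/\theta^2$ has nonnegative Taylor coefficients. The function $Z$ decreases for $\theta\geq0.7$. Also $Z\le1.11$ throughout, since $Z>1$ requires $\theta<0.62$, and then

$$Z-1\le\frac{\tan\theta\,(1-2\tan^2\theta)}{\pi-\theta}\le\frac{0.273}{2.52}.$$

Evaluation at the endpoints gives the following upper bounds, which prove (10).

| Range of $\theta$ | $A$ | $Z$ | $B$ | $B(e^{AZ}-1)/(AZ)$ |
|---|---|---|---|---|
| $(0,0.7]$ | 0.533 | 1.110 | 0.719 | 0.982 |
| $[0.7,0.8]$ | 0.623 | 0.916 | 0.736 | 0.993 |
| $[0.8,0.87]$ | 0.707 | 0.761 | 0.750 | 0.994 |
| $[0.87,0.92]$ | 0.782 | 0.608 | 0.760 | 0.974 |
| $[0.92,0.971]$ | 0.874 | 0.469 | 0.772 | 0.955 |

*Step 3: the network.* Define $u\in(0,1)$ by $q\,\mathbb Eu^{-J}=1$. By (10), $u(1+\rho)<1$. By Jensen's inequality, $u\geq q^{1/m}\geq q>1/2$. With $T$ as in B.2, in degrees at least $2$, set

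$$F_1(t)=u+\rho ut+(1-u-\rho u)T(t),\qquad F_2(x)=q\,\mathbb E(x/u)^J.$$

Then $\Sigma_0=q$ and $\Sigma_1=qm\rho=g_1$. By (8) and (9), $\Theta_0=k_0$ and $\Theta_1=k_1$.

It remains to adjust $\Theta(1)=1+F_2'(1)(1+F_1'(1))$. We have $F_2'(1)\le\deg F_2<\nu-1$. When $T'(1)=2$, we also have $F_1'(1)\le2(1-u)<1$. In that case

$$\Theta(1)<2\nu=\frac{2g_1}{\delta\sin^2\theta}<\frac1\delta,$$

because $g_1/\sin^2\theta$ is increasing and is below $0.494$ at $\theta=0.971$. Increase $T'(1)$ until $\Theta(1)=1/\delta$. ∎

## Appendix D. Proof of Theorem 4

For a standard network, write

$$\Theta=\Sigma+\widetilde H\Sigma',\qquad\widetilde H=\sum_{l=0}^{L-1}\frac{C_l}{C_l'}.$$

Likewise, $k=g+Hg'$ with $H=g/\delta-g/g'$. By (4), $H_1=m+\tau$.

### D.1 The Lower Bound

Matching to order $2$ forces $\widetilde H_1=H_1$. Each of the $L$ summands satisfies

$$(C_l/C_l')'(0)=1-C_l(0)C_l''(0)/C_l'(0)^2\le1.$$

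Therefore $L_r\geq L_2\geq\lceil m+\tau\rceil$ for all $r\geq2$.

### D.2 Designing the Last Layer

Let $s\to1$ and $\epsilon=1-q$. Then $\epsilon\sim\theta^2/2$ and $\delta\sim\theta^3/(3\pi)$. In particular, $\delta\asymp\epsilon^{3/2}$ and $m+\tau\sim(3\pi\delta)^{-2/3}$.

Equation (1) reads $\delta(g-t)=s(f(g)-g)$, and $f(1-x)-(1-x)\sim\frac{2\sqrt2}{3\pi}x^{3/2}$ as $x\downarrow0$. Hence

$$(g-q)/\epsilon\to\Lambda(t):=1-(1-t)^{2/3}$$

on $[0,1)$. These are probability generating functions, so their coefficients converge as well. It follows that

$$H_0\sim1/\delta,\qquad\epsilon H_j\to\big(-\tfrac32(1-t)^{1/3}\big)_j\quad(j\geq1).\tag{11}$$

We use two standard facts about convex cones.

**(S)** Suppose a vector is a combination, with strictly positive weights, of finitely many spanning vectors. After a small perturbation of all these vectors, the same holds with nearby weights. This follows by using a right inverse.

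**(M)** Let $\Phi:(0,\infty)\to\mathbb R^N$ be continuous, with linearly independent coordinates, and integrable against a positive density. Then its integral has a representation as in (S) by vectors $\Phi(\xi_i)$. Indeed, every nonzero linear functional that is nonnegative on the curve is positive on the integral. So the integral is interior to the cone generated by the curve, and we may subtract a small multiple of a sum of spanning points.

**Lemma 3.** *For each integer $R\geq1$, there is $\kappa_R\in(0,1/2)$ with the following property. Suppose that, as $s\to1$:*

- *$y=1+\omega\psi\gg0$ is a polynomial, with $\omega\downarrow0$, $\psi(0)=0$ and $\|\psi-t\|_{C^R[0,1]}\le\kappa_R$;*
- *$\gamma_j/\epsilon\to\Lambda_j$ for $1\le j\le R$, and $\chi\to1$.*

*Then, for $s$ close to $1$, there is a polynomial $F\gg0$ such that $\Sigma=F(y)$ satisfies*

$$\Sigma_0=q,\qquad\Sigma_j=\gamma_j\ \ (1\le j\le R),\qquad\Sigma(1)=1,\qquad\Sigma'(1)=\chi.$$

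*Proof.* Put $\mathcal J\varphi=(\varphi_1,\dots,\varphi_R,\varphi(1)-\varphi(0))$. Up to a positive constant,

$$\Lambda(t)=\int_0^\infty(e^{\xi t}-1)\,\xi^{-5/3}e^{-\xi}\,d\xi.$$

By (M), $\mathcal J\Lambda=\sum_ic_i\,\mathcal Je^{\xi_it}$, with positive weights and spanning vectors.

Put $E_i=y^{\lfloor\xi_i/\omega\rfloor}$. Then $E_i-e^{\xi_i\psi}\to0$ in $C^R[0,1]$. Let $E_\infty$ be a power of $y$, scaled so that $E_\infty'(1)=1$. Take the exponent so large that $E_\infty(0)$ and $\mathcal JE_\infty$ are $o(\epsilon)$.

We seek $\Sigma=b_0+\epsilon\sum_ib_iE_i+b_\infty E_\infty$. Apart from $\Sigma_0=q$, the requirements are

$$\sum_ib_i\big(\mathcal JE_i,\ \epsilon E_i'(1)\big)+b_\infty\big(\mathcal JE_\infty/\epsilon,\ 1\big)=(\gamma_1/\epsilon,\dots,\gamma_R/\epsilon,\ 1,\ \chi).$$

For small $\kappa_R$, this is a small perturbation of

$$\sum_ic_i(\mathcal Je^{\xi_it},0)+(0,1)=(\mathcal J\Lambda,1).$$

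By (S), it has a bounded positive solution. Finally, $\Sigma_0=q$ gives $b_0=q-O(\epsilon)>0$. ∎

### D.3 The Upper Bounds

In both constructions, the last hidden layer comes from Lemma 3, with $C_{L-1}=y/y(1)$ and $\chi=(1/\delta-1)/\widetilde H(1)$. This choice gives $\Theta(1)=1/\delta$. We have $\chi\to1$ as soon as $\widetilde H(1)\sim1/\delta$.

**Order two.** Let $L=\lceil H_1\rceil$. Take $C_0=\dots=C_{L-2}=t$ and

$$y=1+\frac t{H_0}+\frac{(L-H_1)t^2}{2H_0^2}.$$

Then $\widetilde H=(L-1)t+y/y'$ satisfies

$$\widetilde H_0=H_0,\qquad\widetilde H_1=H_1,\qquad\widetilde H_2=O(\delta),\qquad\widetilde H(1)\sim1/\delta.$$

Apply Lemma 3 with $R=3$, $\omega=1/H_0$, $\gamma_1=g_1$, $\gamma_2=g_2$ and

$$\gamma_3=g_3+\frac{g_1(H_2-\widetilde H_2)}{3H_0}=g_3+O(\delta)=g_3+o(\epsilon).$$

Comparing $\Sigma+\widetilde H\Sigma'$ with $g+Hg'$ shows that $\Theta_j=k_j$ for $j\le2$. Hence $L_2=\lceil m+\tau\rceil$ for $s$ close to $1$.

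**Order $r\geq3$.** Put $R=r+1$. We fix a small $w>0$, then a large $M$, and then let $s\to1$. Define

$$\omega=\epsilon/M,\qquad b=H_0-1/\omega,\qquad L=1+\lceil H_1+w/\omega\rceil,\qquad V=H-(L-1)t-b.$$

By (11), $b\sim1/\delta$ and $L=O(1/\epsilon)$. Moreover, modulo $t^{r+1}$,

$$\omega V\to1-wt+\Pi(t)/M,$$

where $\Pi$ is the part of $-\frac32(1-t)^{1/3}$ in degrees $2,\dots,r$.

Take $C_0=\dots=C_{L-3}=t$ and $C_{L-2}\propto1+t/b$. Then $\widetilde H=(L-1)t+b+y/y'$. We need $y=1+\omega\psi$ to be a polynomial in $1+t/b$ with nonnegative coefficients, and to satisfy $y/y'\equiv V\pmod{t^{r+1}}$.

The congruence is equivalent to $y\equiv\exp\int_0^tV^{-1}\pmod{t^{r+2}}$. It prescribes the coefficients of $\psi'$ in degrees $0,\dots,r$. These converge to those of $1/(1-wt+\Pi/M)$.

Apply (M) to $\Phi(\xi)=(1,\xi,\dots,\xi^r)$ and the density $e^{-\xi}$. This gives $\xi_i,c_i>0$, independent of $w$, with $\sum_ic_i=1$ and

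$$\frac1{1-wt}\equiv\sum_ic_ie^{w\xi_it}\pmod{t^{r+1}}.$$

Put $n_i=\lceil w\xi_ib\rceil$ and seek

$$\psi=\sum_ic_i'\,\frac b{n_i}\big((1+t/b)^{n_i}-1\big).$$

We have $(1+t/b)^{n_i-1}\to e^{w\xi_it}$ in $C^R[0,1]$. By (S), for large $M$ and $s$ close to $1$, the prescribed coefficients are attained with positive $c_i'$ as close to $c_i$ as we wish. For small $w$, this also gives $\|\psi-t\|_{C^R[0,1]}\le\kappa_R$.

As a polynomial in $1+t/b$, $y$ has constant term $1-O(\epsilon)>0$ and nonnegative other coefficients. It is therefore a valid layer. By construction, $\widetilde H\equiv H\pmod{t^{r+1}}$ and $\widetilde H(1)=b+O(1/\epsilon)\sim1/\delta$.

Lemma 3 with $\gamma_j=g_j$ now gives $\Sigma\equiv g\pmod{t^{r+2}}$, and hence $\Theta\equiv k\pmod{t^{r+1}}$. Thus $L_r=O(1/\epsilon)=O(\delta^{-2/3})$. ∎
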